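\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,enumitem,amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Su}{\mathcal{S}_u}
\newcommand{\Sv}{\mathcal{S}_v}
\newtheorem{as}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Optimal Number of Generators in Equilibria of\\ Manifold Regularized Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) may have no pure equilibrium, but it has an $\epsilon$-approximate equilibrium in which the generator is a finite mixture. Against a Lipschitz discriminator with $p$ parameters, the standard bound on the size of the mixture is $\tilde O(p/\epsilon^2)$, and Li et al.\ state the same bound for manifold regularized GANs (MR-GANs). In this paper, we determine the worst-case size. We give sufficient and necessary conditions that agree up to constants depending only on the measuring function. They hold simultaneously for all values of $p$, the manifold dimension $k$, the Lipschitz constants and the strength $\Lambda$ of the regularizer. For the logarithmic loss with fixed $p,k\ge3$ and $\Lambda\le\epsilon$, the size is $\Theta(\epsilon^{-1}\log(1/\epsilon))$. For $\Lambda\ge2\epsilon$, and for the Wasserstein loss with any $\Lambda$, it is $\Theta(\epsilon^{-2p/(p+2)})$ if $p\le k$ and $\Theta((\epsilon^{-2}\log(1/\epsilon))^{k/(k+2)})$ if $k<p$. Unregularized GANs are included as the case $\Lambda=0$.
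\end{abstract}

\section{Introduction}
A GAN \cite{goodfellow} is trained by searching for an equilibrium of a game between a generator and a discriminator. Whether there is anything to find depends on the capacity of the generator. Arora et al.\ \cite{arora} showed that, if single generators can approximate point masses, then a uniform mixture of
\begin{equation}\label{old}
T=\frac{C\Delta^2p\log(LL'L_\phi p/\epsilon)}{\epsilon^2}
\end{equation}
generators forms an $\epsilon$-approximate equilibrium with the constant discriminator $1/2$. Here $L$ and $L'$ are Lipschitz constants in the parameters and in the input, while $\Delta$ and $L_\phi$ bound the size and the slope of the measuring function $\phi$. Li et al.\ \cite{mrgan} introduced MR-GAN, which penalizes the generator by a term built from the data manifold. Their equilibrium theorem \cite[Theorem 3]{mrgan} asserts \eqref{old} for the regularized game.

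This bound leaves three questions open: $a)$ \textit{optimality}: it comes with no lower bound, $b)$ \textit{geometry}: it does not depend on the dimension of the manifold or on the curvature of $\phi$, and $c)$ \textit{regularization}: it does not depend on the regularizer. We answer the three together. The method is to thin out a large mixture by correlated choices, instead of sampling from it independently, while tracking the variance of each discriminator separately. One family of games then shows that every term of the resulting bound is needed.

\subsection{Related Work}
The proof of \eqref{old} adapts the sampling argument of Alth\"ofer \cite{althofer} and Lipton and Young \cite{ly}, for which Klein and Young \cite{ky} proved lower bounds in matrix games. Rademacher complexity bounds such as those of \cite{pzhang}, combined with chaining, remove $\epsilon$ from the logarithm in \eqref{old} but keep the factor $\epsilon^{-2}$. The authors of \cite{stackelberg} bound the duality gap of a mixture of $O(p/\epsilon)$ generators, and derive an equilibrium statement under further hypotheses. Their gap contains additive terms that measure non-concavity in the discriminator's parameters and need not decay with the size of the mixture. Our lower bound shows that no $O(p/\epsilon)$ bound holds under Lipschitz assumptions alone. The use of curvature to obtain fast rates is classical in statistics \cite{bbm}, and fast rates for density estimation by GANs were proved in \cite{puchkin}.

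On the technical side, we rely on discrepancy theory \cite{spencer,lm}. Reis and Rothvoss \cite{rr} showed that $T$ points approximate a convex combination to accuracy $O(\sqrt{\log(2N/T)/T})$ on $N\ge T$ bounded tests. Applied to an $\epsilon$-net of discriminators, this still gives $\epsilon^{-2}\log(1/\epsilon)$ for fixed $p\ge3$. Removing light atoms by a multiscale partial coloring is the method of Matou\v{s}ek \cite{matousek} and Siegel \cite{siegel} for zonoids and shallow networks. Gaining a factor $T^{-1/k}$ from a partition of the domain goes back to Makovoz \cite{makovoz}; see also \cite{kb}. To these ideas we add a coloring bound that adapts to the variance of every test at once, with constants independent of both dimensions, and matching lower bounds for the regularized game.

\subsection{Contribution}
Our results are the following.
\begin{itemize}
\item We give a condition on $T$, with a universal constant, under which MR-GAN has an $\epsilon$-approximate equilibrium with $T$ generators (Theorem~\ref{upper}). For all fixed parameters it lowers the exponent of $1/\epsilon$ in \eqref{old}.
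\item We prove that the condition is necessary, up to its constant, for every analytic measuring function and for mixtures with arbitrary weights (Theorem~\ref{lower}).
\item We locate the strength $\Lambda=2\epsilon$ at which the regularizer cancels the benefit of a curved loss. We also show that the constant discriminator in \cite[Theorem 3]{mrgan} must in general be replaced by a mixed strategy (Section~\ref{example}).
\item We compute the resulting orders explicitly, and show that uniform mixtures attain them when $p,k\ge3$ (Theorem~\ref{uniform} and Corollary~\ref{rates}).
\end{itemize}

\section{Preliminaries}
We write $\mu f=\int f\,d\mu$. The letters $c,C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{GANs and Equilibria}
A generator $G_u$, $u\in\U$, maps Gaussian noise $h$ to a sample with law $\D_{G_u}$. A discriminator $D_v$, $v\in\V$, maps samples to $[0,1]$. The real distribution is $P$. Given a measuring function $\phi$, an embedding $\psi$ of the manifold $\M\subset\RR^d$ and $\lambda\ge0$, the MR-GAN payoff of \cite{mrgan} is
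\begin{equation}\label{payoff}
F(u,v)=\E_{x\sim P}\E_{y\sim\D_{G_u}}\big[\phi(D_v(x))+\phi(1-D_v(y))+\lambda\|\nabla_\M\psi(y)-\nabla_\M\psi(x)\|^2\big].
\end{equation}

\begin{definition}[\cite{arora}]\label{def}
Distributions $\Su$ on $\U$ and $\Sv$ on $\V$ form an $\epsilon$-approximate equilibrium if there is a number $V$ with $\E_{u\sim\Su}F(u,v)\le V+\epsilon$ for all $v$ and $\E_{v\sim\Sv}F(u,v)\ge V-\epsilon$ for all $u$.
\end{definition}
The equilibrium \emph{uses $T$ generators} if $\Su$ is supported on at most $T$ points.

\subsection{Partial Coloring}
We use the following result of Lovett and Meka.
\begin{lem}[{\cite[Theorem 4]{lm}}]\label{LM}
Let $z^0\in[-1,1]^m$. Let $\xi_i\in\RR^m$ and $t_i\ge0$ be countably many vectors and thresholds with $\sum_ie^{-t_i^2/16}\le m/16$. Then some $z\in[-1,1]^m$ has at least $m/2$ entries in $\{-1,1\}$ and satisfies $|\langle z-z^0,\xi_i\rangle|\le t_i\|\xi_i\|_2$ for all $i$.
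\end{lem}
The published statement has finitely many constraints, and entries within an arbitrarily small tolerance of $\pm1$. The form above follows by compactness of the cube.

\section{The Manifold Regularized Game}
\subsection{Strength of the Regularizer}
Define
\[
a_v=\phi(D_v)-\phi(\tfrac12),\qquad b_v=\phi(1-D_v)-\phi(\tfrac12),\qquad r(y)=\lambda\,\E_{x\sim P}\|\nabla_\M\psi(y)-\nabla_\M\psi(x)\|^2 .
\]
A generator, or a mixture of generators, with output law $Q$ has payoff $2\phi(1/2)+J(Q,v)$, where
\[
J(Q,v)=Pa_v+Qb_v+Qr .
\]
We call $\Lambda=\max_\M r-\min_\M r$ the \emph{strength} of the regularizer. If $\|\nabla_\M\psi\|\le M$, then $\Lambda\le4\lambda M^2$. Our upper bounds hold for any continuous penalty $r$.

\subsection{The Constant Discriminator}\label{example}
Take $\M=[-1,1]$, $P$ uniform on $\{-1,1\}$, $\phi(t)=t$, $\psi(y)=y^2/2$ and $G_u\equiv u$. Let the discriminators be $D_0\equiv1/2$ and $D_1(y)=y^2/2$. Then $r(y)=\lambda(1+y^2)$ and $J(\delta_0,0)=\lambda$, whereas every $Q$ has
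\[
J(Q,1)=\lambda+\E_{y\sim Q}\big[(1-y^2)/2+\lambda y^2\big]\ge\lambda+\min\{\lambda,1/2\}.
\]
If $2\epsilon<\min\{\lambda,1/2\}$, no mixture of any size is therefore in $\epsilon$-approximate equilibrium with $D_0$. So \cite[Theorem 3]{mrgan} needs a correction when $\lambda>0$. Its proof estimates the regularizer as if $y$ were close to $x$, although they are independent in \eqref{payoff}. We keep the constant discriminator when $\Lambda\le\epsilon$, and otherwise allow a mixed $\Sv$, as Definition~\ref{def} does.

\section{Theoretical Analysis}
We list the assumptions and then state the results. All proofs are in the supplementary material.

\subsection{Assumptions}
\begin{as}\label{as1} The networks and the manifold satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item $\V$ is a subset of the unit ball of $\RR^p$. The map $D_v(x)$ is $L$-Lipschitz in $v$ and $L'$-Lipschitz in $x$, with $L,L'>0$. One of the discriminators is the constant $1/2$.
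\item $\M$ is compact and contains the real and generated samples, and $\nabla_\M\psi$ is continuous. For some $k\ge1$ and every real $n\ge1$, the set $\M$ has a net of at most $n$ of its points with radius $4n^{-1/k}$.
\item For every $x\in\M$ and $\delta>0$, some generator satisfies $\E_h\|G_u(h)-x\|\le\delta$.
\end{enumerate}
\end{as}
Parts (a) and (c) are the setting of \cite{arora,mrgan}. There the generators are also Lipschitz in a bounded parameter, so their means are bounded and (c) can only hold on a bounded set. Generated samples must lie in $\M$ for \eqref{payoff} to be defined. When $\lambda=0$, our proofs do not need this.

Part (b) says that $\M$ has dimension at most $k$. The volume bound $(1+2/\delta)^k$ for $\delta$-nets shows that every subset of the unit ball of $\RR^k$ has the stated nets. In particular $\V$ has them, with $p$ in place of $k$. After a rescaling, which is absorbed in $L'$, they exist for every compact $k$-dimensional manifold, and for every compact subset of $\RR^d$ with $k=d$.

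\begin{as}\label{as2}
The function $\phi:[0,1]\to\RR$ is nonconstant, nondecreasing and concave, with Lipschitz constant $L_\phi<\infty$.
\end{as}
From now on $\Delta=\phi(1/2)-\phi(0)>0$. Then $|b_v|\le\Delta$, and $\Delta$ is at most twice the bound on $|\phi|$ used in \eqref{old}. We measure curvature by
\[
\gamma(t)=2\phi(\tfrac12)-\phi(\tfrac12+t)-\phi(\tfrac12-t)\ge0,\qquad
\sigma(\eta)^2=\max_{|t|\le1/2}\frac{(\phi(\frac12+t)-\phi(\frac12))^2}{1+\gamma(t)/\eta}.
\]
Taking $t=-1/2$ and using $\gamma(-1/2)\le\Delta$ gives
\begin{equation}\label{sigma}
\Delta\eta/2\le\sigma(\eta)^2\le\Delta^2\qquad(0<\eta\le\Delta).
\end{equation}
We say that $\phi$ has \emph{order} $q\in[2,\infty]$ if it is $C^1$ near $1/2$, $\phi'(1/2)>0$, and $\gamma(t)\asymp|t|^q$ with constants depending on $\phi$. The case $q=\infty$ means $\gamma\equiv0$. Substituting $t=\eta^{1/q}x$ shows that then $\sigma(\eta)\asymp\eta^{1/q}$ for $\eta\le\Delta$. Every $\phi$ in Assumption~\ref{as2} that is analytic on $(0,1)$ has an order, because $\gamma$ is even, convex and analytic. The logarithmic loss $\log(\delta+(1-\delta)t)$ has order $2$, and the Wasserstein loss $\phi(t)=t$ has order $\infty$.

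\subsection{Analytical Results}
Assumptions~\ref{as1} and~\ref{as2} are in force throughout. Put $K=LL_\phi$ and $K'=L'L_\phi$. With $n$ points, the parameter set and the manifold can be resolved to the payoff scales
\[
\rho_n=Kn^{-1/p},\qquad\tau_n=K'n^{-1/k}.
\]
Let $\omega(s,\rho)=s\sqrt{\log(1+\rho^2/s^2)}$, with $\omega(0,\rho)=0$, and define
\begin{equation}\label{Phi}
\Psi_n(s)=\sqrt{p/n}\;\omega\big(\min\{s,\tau_n\},\rho_n\big),\qquad\Phi_n(s)=\min\{\tau_n,\Psi_n(s)\}.
\end{equation}

\medskip\noindent\textbf{Existence of Equilibrium.} There are two ways to reach an equilibrium. The first works for any regularizer. The second uses the curvature of $\phi$, and needs the slack $2\epsilon-\Lambda$ to be positive.

\begin{thm}\label{upper}
There is a universal $c>0$ with the following property. Let $T\ge256$ be an integer, $0<\epsilon\le\Delta/2$ and $\eta=2\epsilon-\Lambda$. Suppose that
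\[
\textup{(A)}\quad\Phi_T(\Delta)\le c\epsilon,\qquad\text{or}\qquad\textup{(B)}\quad\eta>0\ \text{ and }\ \Phi_T(\sigma(\eta))\le c\eta .
\]
Then MR-GAN has an $\epsilon$-approximate equilibrium that uses $T$ generators. If \textup{(B)} holds, or if $\Lambda\le\epsilon$, the discriminator can be taken to be the constant $1/2$.
\end{thm}
Discarding the factor $T^{-1/p}$, the manifold and the curvature leaves the sufficient size $\max\{256,Cp\Delta^2\epsilon^{-2}\log(1+K^2/\Delta^2)\}$, which already recovers the order \eqref{old}. Each of the three discarded effects lowers the exponent of $1/\epsilon$.

\medskip\noindent\textbf{Optimality.} In the worst case, one of the two conditions is also necessary.

\begin{thm}\label{lower}
Let $\phi$ have an order. There are $c,C>0$, depending only on $\phi$, with the following property. Let $p,k,T\ge1$ be integers, $L,L'>0$, $\Lambda\ge0$, $0<\epsilon\le c\min\{1,L\}$ and $\eta=2\epsilon-\Lambda$. Suppose that $\Phi_T(\Delta)\ge C\epsilon$ and, if $\eta>0$, that $\Phi_T(\sigma(\eta))\ge C\eta$. Then some MR-GAN satisfying Assumption~\ref{as1} with these $p,k,L,L'$, and with strength at most $\Lambda$, has no $\epsilon$-approximate equilibrium that uses $T$ generators.
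\end{thm}
The weights of $\Su$ and the strategy $\Sv$ are unrestricted here. The generators in the example are $G_u\equiv u$. For $k\le p$ and $L\ge1$, they also satisfy the parameter count and the Lipschitz conditions that \cite{arora,mrgan} impose on generators.

\medskip\noindent\textbf{Uniform Mixtures.} Theorem~\ref{upper} chooses the weights of the mixture, whereas \eqref{old} uses equal weights. The next result gives equal weights.

\begin{thm}\label{uniform}
There are universal $c,C>0$ such that, for $T,\epsilon,\eta$ as in Theorem~\ref{upper}, each of the conditions
\[
\textup{(A$'$)}\quad p,k\ge3\ \text{ and }\ \Phi_T(\Delta)\le c\epsilon,\qquad
\textup{(B$'$)}\quad\eta>0\ \text{ and }\ T\ge\frac{Cp\,\sigma(\eta)^2}{\eta^2}\log\Big(2+\frac K\eta\Big)
\]
gives an $\epsilon$-approximate equilibrium with $\Su$ uniform on a list of $T$ generators, repetitions allowed. If \textup{(B$'$)} holds, or if $\Lambda\le\epsilon$, the discriminator can be taken to be the constant $1/2$.
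\end{thm}
Assumption~\ref{as1} remains true when $p$ or $k$ is increased, so (A$'$) applies to every game with $\max\{p,3\}$ and $\max\{k,3\}$. Part (B$'$) is a standard localization argument, included for completeness.

\medskip\noindent\textbf{Explicit Rates.} Let $T^*$ be the least $T$ such that every game with given $\phi,p,k,L,L'$ and strength at most $\Lambda$ has an $\epsilon$-approximate equilibrium that uses $T$ generators. Here $p$ and $k$ are integers. In the \emph{slow regime}, either $\phi(t)=t$, or $\phi$ has an order and $\Lambda\ge2\epsilon$. In the \emph{fast regime}, $\phi$ has order $2$ and $\Lambda\le\epsilon$.

\begin{cor}\label{rates}
\begin{enumerate}[label=(\roman*)]
\item Fix $\phi,p,k,L,L'$ and let $\epsilon\to0$. In the slow regime,
\[
T^*\asymp\epsilon^{-2p/(p+2)}\quad\text{if }p\le k,\qquad T^*\asymp\big(\epsilon^{-2}\log(1/\epsilon)\big)^{k/(k+2)}\quad\text{if }k<p.
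\]
In the fast regime, $T^*\asymp\epsilon^{-1}\log(1/\epsilon)$ if $p,k\ge3$. Otherwise the order is that of the slow regime.
\item Let $L\ge1$ and $\epsilon\le c$, with all constants depending only on $\phi$. Then
\[
\sup_{L'}T^*\asymp\frac p{\epsilon^2}\log\Big(1+(L^p\epsilon^2)^{\frac2{p+2}}\Big)\quad\text{(slow)},\qquad
\sup_{L'}T^*\asymp\frac p\epsilon\log\frac L\epsilon\quad\text{(fast, $p\ge3$)}.
\]
\end{enumerate}
For $p,k\ge3$, uniform mixtures attain all these orders.
\end{cor}
For example, take the logarithmic loss and a large discriminator, $p\ge\log(1/\epsilon)$. Raising $\Lambda$ from $\epsilon$ to $2\epsilon$ changes the worst-case size in (ii) from $p\log(L/\epsilon)/\epsilon$ to $p\log(1+L)/\epsilon^2$. The reason is that a strong regularizer can draw the generator away from the real data, and the curvature of $\phi$ restrains the discriminator only on the real data.

\section{Conclusion}
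We determined how many generators an approximate equilibrium of MR-GAN requires in the worst case, in terms of the discriminator, the manifold, the loss and the regularizer. The lower bounds concern general Lipschitz discriminators, and particular architectures may need fewer generators. We have not determined the optimal size of uniform mixtures in every case, notably when $\min\{p,k\}\le2$. Whether gradient training finds equilibria of the optimal size also remains open.

\appendix
\section*{Supplementary Material}
We first record elementary properties of \eqref{Phi}. The function $\omega$ is nondecreasing in each argument and homogeneous of degree one. Hence
\begin{equation}\label{scale}
\Psi_n(as)\le a\Psi_n(s),\quad\Phi_n(as)\le a\Phi_n(s)\quad(a\ge1),\qquad
\Psi_m(s)\le2\sqrt{T/m}\,\Psi_T(s)\quad(m\ge T/2).
\end{equation}
For $s,\rho>0$, put $j(s,\rho)=\lceil\log_2(1+\rho/s)\rceil$. This integer equals $1$ when $\rho\le s$. With $j=j(s,\rho)$,
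\begin{equation}\label{j}
\tfrac14\min\{s,\rho\}\le2^{-j}\rho\le\min\{s,\rho\},\qquad\omega(s,\rho)\asymp\min\{s,\rho\}\sqrt j .
\end{equation}
Finally, let $\Gamma_v=P\gamma(D_v-\frac12)\ge0$. For every probability measure $\nu$ and every $\eta>0$, the definitions give
\begin{equation}\label{offset}
Pa_v+\nu b_v=(\nu-P)b_v-\Gamma_v,\qquad Pb_v^2\le s_v^2:=\sigma(\eta)^2(1+\Gamma_v/\eta).
\end{equation}

\section{Proof of Theorem \ref{upper}}
We begin by reducing the game to the approximation of measures on $\M$.

\begin{lem}\label{reduce}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\eta>0$ and that a probability measure $\nu$ with at most $T$ atoms satisfies $\sup_v(Pa_v+\nu b_v)\le\eta/2$. Then there is an $\epsilon$-approximate equilibrium that uses $T$ generators and the constant discriminator.
\item Suppose that, for every probability measure $\mu$ and every continuous function $r$, some probability measure $\nu$ with at most $T$ atoms satisfies $\sup_v(\nu-\mu)(b_v+r)\le\epsilon/2$. Then there is an $\epsilon$-approximate equilibrium that uses $T$ generators. If $\Lambda\le\epsilon$, its discriminator can be the constant $1/2$.
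\end{enumerate}
In both cases $\Su$ has the weights of such a measure $\nu$.
\end{lem}
\begin{proof}
The functions $b_v+r$ are bounded and uniformly equicontinuous. By Assumption~\ref{as1}(c), we can replace the atoms of $\nu$ by generators while changing $J(\nu,v)$ arbitrarily little, uniformly in $v$. Let $Q$ be the output law of the resulting mixture.

(a) We can arrange that $J(Q,v)\le\eta+\max r=2\epsilon+\min r$ for all $v$. Against the constant discriminator, every generator has $J\ge\min r$. Take $V=2\phi(1/2)+\min r+\epsilon$.

(b) Apply von Neumann's minimax theorem to $J(\delta_y,v)$ on sufficiently fine finite nets of $\M$ and $\V$. This gives $\mu$, $\Sv$ and a number $V_0$ with $\sup_vJ(\mu,v)\le V_0+\epsilon/4$ and $\min_{y\in\M}\E_{v\sim\Sv}J(\delta_y,v)\ge V_0-\epsilon/4$. Choose $\nu$ for this $\mu$, and then $Q$ with $\sup_vJ(Q,v)\le V_0+\epsilon$. Take $V=2\phi(1/2)+V_0$. If $\Lambda\le\epsilon$, use the hypothesis instead with $\mu=P$ and the zero function. Since $\eta\ge\epsilon$, the identity in \eqref{offset} shows that (a) applies.
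\end{proof}

In the next two lemmas, $r$ is any continuous function and $f_v$ stands for either of the two families $b_v$ and $b_v^2/(2\Delta)$. Both are $K$-Lipschitz in $v$ and $K'$-Lipschitz on $\M$, and both satisfy $|f_v|\le|b_v|$.

\begin{lem}\label{color}
Let $m\ge128$, $y_1,\dots,y_m\in\M$, $\alpha\in[0,1]^m$ and $z^0\in[-1,1]^m$. Put $\|f\|^2=\frac1m\sum_i\alpha_i^2f(y_i)^2$. There is $z\in[-1,1]^m$, with at least $m/2$ entries in $\{-1,1\}$, such that $Z(f)=\sum_i(z_i-z_i^0)\alpha_if(y_i)$ satisfies
\[
Z(1)=Z(r)=0,\qquad|Z(f_v)|\le Cm\Psi_m(\|b_v\|)\quad\text{for all $v$ and both families.}
\]
\end{lem}
\begin{proof}
Let $n_0=m/128$. Partition $\M$ into at most $n_0$ cells, each within distance $4n_0^{-1/k}$ of a point of $\M$. Let $[f]$ be the distance, in the seminorm $\|\cdot\|$, from $f$ to the functions that are constant on each cell. Then $[\cdot]$ is a seminorm bounded by the supremum norm, and
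\[
[f_v]\le Cs,\qquad\text{where }s=\min\{\|b_v\|,\tau_m\}.
\]
For $j\ge0$, choose a net $\V_j\subset\V$ with at most $n_02^{jp}$ points and radius $\delta_j=4n_0^{-1/p}2^{-j}$. Note that $K\delta_j\le C2^{-j}\rho_m$. For $j\ge1$ and $w\in\V_j$, let $w^-$ be a nearest point of $\V_{j-1}$.

Identify a function $f$ with the vector $(\alpha_if(y_i))_i$, and apply Lemma~\ref{LM} to the following vectors.
\begin{itemize}
\item With threshold $0$: the cell indicators, $r$, and $f_w$ for $w\in\V_0$. There are at most $n_0+1+2n_0\le4n_0$ of these.
\item With threshold $5\sqrt{jp}$, for $j\ge1$ and $w\in\V_j$: the components of $f_w$ and of $f_w-f_{w^-}$ orthogonal to the cell indicators. There are at most $4n_02^{jp}$ of these for each $j$.
\end{itemize}
Since $e^{-25/16}<1/4$, the sum in Lemma~\ref{LM} is at most $4n_0+4n_0\sum_{j\ge1}2^{-jp}\le m/16$. The resulting $Z$ vanishes on the first list, so $Z(1)=Z(r)=0$. It also follows that $|Z(f)|\le5\sqrt{jpm}\,[f]$ for $f=f_w$ and $f=f_w-f_{w^-}$ in the second list.

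Fix $v$ and $j\ge0$. For large $N$, let $w_N\in\V_N$ be nearest to $v$, and put $w_{i-1}=w_i^-$. Then $\|v-w_j\|\le2\delta_j$ and $|Z(f_v-f_{w_N})|\le2mK\delta_N$. Telescoping from $w_j$ to $w_N$ and letting $N\to\infty$ gives
\[
|Z(f_v)|\le5\sqrt{jpm}\,([f_v]+2K\delta_j)+\sum_{i>j}5\sqrt{ipm}\,K\delta_{i-1}
\le C\sqrt{pm}\big(\sqrt j\,s+\sqrt{j+1}\,2^{-j}\rho_m\big).
\]
Take $j=0$ if $\rho_m\le s$, take $j=j(s,\rho_m)$ if $0<s<\rho_m$, and let $j\to\infty$ if $s=0$. By \eqref{j}, the result is at most $C\sqrt{pm}\,\omega(s,\rho_m)=Cm\Psi_m(\|b_v\|)$.
\end{proof}

\begin{lem}\label{sparse}
There is a universal $C_1$ with the following property. Let $T\ge256$ and let $\mu$ be a probability measure on $\M$. Then there is a probability measure $\nu$ with at most $T$ atoms such that $\nu r=\mu r$ and
\[
|(\nu-\mu)b_v|\le C_1\Psi_T(s)
\]
for every pair $v\in\V$, $s>0$ with $\mu b_v^2\le s^2$ and $C_1\Delta\Psi_T(s)\le s^2$.
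\end{lem}
\begin{proof}
Consider a probability measure $\mu'$ with $n>T$ atoms. Its $m=\lceil n/2\rceil$ lightest atoms have weights $w_i\le2/n$. Apply Lemma~\ref{color} to them with $\alpha_i=nw_i/2$ and $z^0=0$. After replacing $z$ by $-z$ if necessary, at least $m/4$ entries equal $-1$. Replace $w_i$ by $(1+z_i)w_i$. This gives a probability measure $\mu''$ with at most $7n/8$ atoms, and $(\mu''-\mu')f=2Z(f)/n$. In particular $\mu''r=\mu'r$. Since $\alpha_i^2/m\le w_i$, we have $\|b_v\|^2\le\mu'b_v^2$. By \eqref{scale}, for both families,
\begin{equation}\label{step}
|(\mu''-\mu')f_v|\le C\sqrt{T/n}\;\Psi_T\big((\mu'b_v^2)^{1/2}\big).
\end{equation}

Suppose first that $\mu$ has finite support. Repeat this step until at most $T$ atoms remain, and call the result $\nu$. The construction does not depend on $(v,s)$. The factors $\sqrt{T/n}$ sum to less than $(1-\sqrt{7/8})^{-1}<16$.

Fix $(v,s)$ as in the statement, but assume only $\mu b_v^2\le2s^2$. We claim that every iterate integrates $b_v^2$ to at most $4s^2$. If this holds up to some iterate, then by \eqref{step} and \eqref{scale} the total change in the integral of either $f_v$, up to the next iterate, is at most $C_1\Psi_T(s)$ with $C_1$ universal. Applied to $f_v=b_v^2/(2\Delta)$, this bounds the next integral of $b_v^2$ by $2s^2+2\Delta C_1\Psi_T(s)\le4s^2$. The claim follows by induction. The same estimate for $f_v=b_v$ is the desired bound.

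For general $\mu$, take finitely supported $\mu_i\to\mu$ weakly. The corresponding measures $\nu_i$ have a weakly convergent subsequence, and its limit $\nu$ has at most $T$ atoms because $\M$ is compact. Each pair $(v,s)$ in the statement has $\mu_ib_v^2\le2s^2$ for all large $i$. The conclusions therefore pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Suppose first that the minimum defining $\Phi_T$ in (A) or (B) equals $\tau_T$. Partition $\M$ into at most $T$ Borel cells of diameter at most $8T^{-1/k}$. Move the $\mu$-mass of each cell to a point that minimizes $r$ on its closure. The resulting $\nu$ satisfies $\nu r\le\mu r$ and $|(\nu-\mu)b_v|\le8\tau_T$. Under (A), Lemma~\ref{reduce}(b) applies. Under (B), take $\mu=P$ and use \eqref{offset} and Lemma~\ref{reduce}(a).

Now suppose that the minimum equals $\Psi_T$. Under (A), we have $C_1\Delta\Psi_T(\Delta)\le\Delta^2$ for small $c$. Lemma~\ref{sparse} with $s=\Delta$ gives $(\nu-\mu)(b_v+r)\le C_1c\epsilon$ for all $v$, and Lemma~\ref{reduce}(b) applies.

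Under (B), write $\sigma=\sigma(\eta)$ and take $s_v\ge\sigma$ from \eqref{offset}. By \eqref{scale},
\[
\Psi_T(s_v)\le\frac{s_v}\sigma\Psi_T(\sigma)\le c\eta\frac{s_v^2}{\sigma^2}=c(\eta+\Gamma_v).
\]
With \eqref{sigma}, this also gives $\Delta\Psi_T(s_v)\le2cs_v^2$. If $c\le1/(2C_1)$, Lemma~\ref{sparse} with $\mu=P$ therefore applies to every pair $(v,s_v)$. Hence
\[
Pa_v+\nu b_v\le\tfrac12(\eta+\Gamma_v)-\Gamma_v\le\eta/2,
\]
and Lemma~\ref{reduce}(a) completes the proof.
\end{proof}

\section{Proof of Theorem \ref{lower}}
We need a small family of tests that detects every sparse distribution. It is built from a sign embedding of $\ell_2$ into $\ell_1$ in the manner of Kashin \cite{kashin}, whose standard proof we include.

\begin{lem}\label{tests}
There is a universal integer $C_0$ with the following property. For integers $H,B\ge1$ and $n=HB$, there is a set $\Xi\subset[-1,1]^n$ of at most $C_0B2^H$ vectors, each with sum zero, such that every probability vector $w$ with at most $n/2$ nonzero entries satisfies $\max_{\xi\in\Xi}\langle\xi,w\rangle\ge1/(8\sqrt B)$.
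\end{lem}
\begin{proof}
Draw $C_0B$ independent uniform vectors $\alpha\in\{-1,1\}^B$, and let $N(x)$ be the average of $|\langle\alpha,x\rangle|$ over them. For a unit vector $x$, each term is subgaussian with a universal constant, and has mean in $[1/\sqrt2,1]$ by Khintchine's inequality. So $N(x)\in[1/2,3/2]$ except with probability $2e^{-cC_0B}$. For large $C_0$, some draw satisfies this on a whole $1/8$-net of the sphere with at most $17^B$ points. The maximum $S$ of the seminorm $N$ on the sphere then obeys $S\le3/2+S/8$, so $S<2$. Consequently $N(x)\ge(\frac12-\frac28)\|x\|_2=\|x\|_2/4$ for all $x$.

For each drawn $\alpha$ and each $\theta\in\{-1,1\}^H$, form $\zeta=(\theta_1\alpha,\dots,\theta_H\alpha)$. Put $\xi=(\zeta-\bar\zeta\mathbf1)/2$ into $\Xi$, where $\bar\zeta$ is the mean entry of $\zeta$. Let $x=w-\mathbf1/n$, with blocks $x^1,\dots,x^H$. Then $\langle\xi,w\rangle=\langle\zeta,x\rangle/2$. Also $\|x\|_1\ge1$, since $x$ has sum zero and at least $n/2$ entries equal to $-1/n$. Maximizing over $\theta$ and averaging over $\alpha$ gives
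\[
\max_\xi\langle\xi,w\rangle\ge\frac12\sum_iN(x^i)\ge\frac18\sum_i\|x^i\|_2\ge\frac{\|x\|_1}{8\sqrt B}\ge\frac1{8\sqrt B}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Constants in this proof may depend on $\phi$, and we take $\epsilon\le\Delta/2$. By \eqref{scale} and \eqref{sigma}, $\Phi_T(\sigma(\eta))\ge\sqrt{\eta/(2\Delta)}\,\Phi_T(\Delta)$, which exceeds $C\eta$ for all sufficiently small $\eta>0$. If $\Lambda\ge2\epsilon$, we may therefore lower $\Lambda$ to just below $2\epsilon$ and keep both hypotheses. So assume $0<\eta\le2\epsilon$.

\emph{Step 1: two families of tests.} Let $s_1=\sigma(\eta)$ and $s_2=\Delta$. For $\ell=1,2$, and a small constant $c_0$ fixed in Step 3, set
\[
\bar s_\ell=\min\{s_\ell,\tau_T\},\quad j_\ell=j(\bar s_\ell,\rho_T),\quad H_\ell=\min\{T,pj_\ell\},\quad B_\ell=2\lceil T/H_\ell\rceil,\quad t_\ell=c_0\min\{\bar s_\ell,\rho_T\}.
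\]
Then $n_\ell=H_\ell B_\ell$ is even and lies in $[2T,4T]$. Lemma~\ref{tests} gives $\Xi_\ell\subset[-1,1]^{n_\ell}$ with $|\Xi_\ell|\le4C_0T2^{pj_\ell}$. We claim that
\begin{equation}\label{gain}
\kappa_\ell:=\frac{t_\ell}{8\sqrt{B_\ell}}\ge\frac{t_\ell}{16}\sqrt{\frac{H_\ell}T}\ge cc_0\min\{\Phi_T(s_\ell),s_\ell,K\}.
\end{equation}
If $pj_\ell\le T$, then \eqref{j} bounds the middle expression below by $cc_0\Psi_T(s_\ell)$. Otherwise $H_\ell=T$, and there are two cases. If $\rho_T\ge\bar s_\ell$, then $t_\ell=c_0\min\{s_\ell,\tau_T\}$. If $\rho_T<\bar s_\ell$, then $j_\ell=1$, so $T<p$ and $t_\ell=c_0\rho_T\ge c_0K/2$. This proves \eqref{gain}.

\emph{Step 2: manifold, data and regularizer.} By a volume comparison, a ball of radius $R$ in $\RR^k$ contains $N$ points at mutual distances at least $RN^{-1/k}$. Choose $n_1+n_2\le8T$ points of norm at most $1/2$ at mutual distances at least $\delta=(8T)^{-1/k}/2$. Let $\M\subset\RR^k$ be the union of the closed balls of radius $\delta/4$ around them. We call these balls \emph{modes}. They lie in the unit ball, so $\M$ has the nets of Assumption~\ref{as1}(b). Distinct modes are at distance at least $T^{-1/k}/32$.

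Call $n_1$ of the modes \emph{real} and the other $n_2$ \emph{spare}. Let $P$ be uniform on the real modes, and let $G_u\equiv u$ for $u\in\U=\M$. Let $\psi(y)$ be the first coordinate of $y$ on half of the real modes, its negative on the other half, and $0$ on the spare modes. Take $\lambda=\Lambda$. Then $r=2\Lambda$ on the real modes and $r=\Lambda$ on the spare modes, so the strength is $\Lambda$.

\emph{Step 3: discriminators.} Besides the constant $1/2$, we include one discriminator of \emph{type} $\ell$ for each $\xi\in\Xi_\ell$. It equals
\[
1-\phi^{-1}\big(\phi(\tfrac12)+t_\ell\xi_i\big)
\]
on the $i$-th real mode if $\ell=1$, or on the $i$-th spare mode if $\ell=2$, and it equals $1/2$ elsewhere. Here $\phi^{-1}$ is the Lipschitz local inverse near $\phi(1/2)$. It is defined at these points for small $c_0$, because $t_\ell\le c_0\Delta$. Thus $b_v=t_\ell\xi_i$ on the $i$-th mode concerned, and $\|D_v-\frac12\|_\infty\le Ct_\ell$. Since $t_\ell\le c_0L_\phi L'T^{-1/k}$, each discriminator is $L'$-Lipschitz for small $c_0$.

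Give the constant discriminator the parameter $0\in\RR^p$. Place the parameters of type $\ell$ in the ball of radius $1/4$ around $(-1)^\ell e_1/2$, at mutual distances at least $\delta_\ell=|\Xi_\ell|^{-1/p}/4$. Each is then at distance at least $\delta_\ell$ from every other parameter. By \eqref{j},
\[
t_\ell\le4c_02^{-j_\ell}\rho_T\le64C_0c_0K\delta_\ell .
\]
For small $c_0$ and $v\ne v'$, it follows that $\|D_v-D_{v'}\|_\infty\le\|D_v-\frac12\|_\infty+\|D_{v'}-\frac12\|_\infty\le L\|v-v'\|$. So Assumption~\ref{as1} holds.

Type 2 has $Pa_v=0$. Type 1 has $Pb_v=0$, and hence $Pa_v=-\Gamma_v$. For type 1 we also have $\Gamma_v\le\eta$ when $c_0$ is small. This is trivial if $q=\infty$, and otherwise it follows from $|D_v-\frac12|\le Cc_0\eta^{1/q}$ and $\gamma(t)\le C|t|^q$.

We now fix $c_0$. By \eqref{sigma}, $s_1\ge\eta\sqrt{\Delta/(4\epsilon)}$. If the constant $C$ of the theorem is large enough and its constant $c$ is small enough, then \eqref{gain} gives
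\[
\kappa_1\ge4\eta,\qquad\kappa_2\ge8\epsilon .
\]

\emph{Step 4: there is no small equilibrium.} The uniform distribution $Q_0$ on the spare modes has $J(Q_0,v)=Pa_v+\Lambda\le\Lambda$ for every $v$. Averaging the second inequality of Definition~\ref{def} over $u\sim Q_0$ gives $V-\epsilon\le2\phi(1/2)+\Lambda$. The output law $Q$ of any $\epsilon$-approximate equilibrium therefore satisfies
\begin{equation}\label{need}
\max_vJ(Q,v)\le\Lambda+2\epsilon .
\end{equation}
Suppose that $Q$ has at most $T$ atoms, and let $\theta$ be its mass on the spare modes. Apply Lemma~\ref{tests} to its conditional distributions on the real modes and on the spare modes, when these have positive mass. Some discriminator of type 1 has $Pa_v+Qb_v\ge4(1-\theta)\eta-\eta$, and some discriminator of type 2 has $Pa_v+Qb_v\ge8\theta\epsilon$. Moreover $Qr=\Lambda+(1-\theta)\Lambda$. Averaging the two discriminators gives
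\[
\max_vJ(Q,v)\ge\Lambda+(1-\theta)(\Lambda+2\eta)+4\theta\epsilon-\eta/2\ge\Lambda+2\epsilon+\eta/2,
\]
because $\Lambda+2\eta=2\epsilon+\eta\le4\epsilon$. This contradicts \eqref{need}.
\end{proof}

\section{Proof of Theorem \ref{uniform}}
\begin{proof}
We verify the hypotheses of Lemma~\ref{reduce} with $\nu$ uniform on a list of $T$ points.

\emph{Case 1: (A$'$) holds with $\Psi_T(\Delta)\le c\epsilon$.} We use repeated halving, as in \cite{lsv,rr}. By equicontinuity, $\mu$ can be approximated within $\epsilon/4$ on all the functions $b_v+r$ by the uniform measure on a list of $2^NT$ points, for some $N$. It suffices to show that a list of even length $n$ can be halved without increasing the average of $r$, and with a change of at most $C\Psi_n(\Delta)$ in the average of each $b_v$. Indeed, $\sum_{i\ge1}\Psi_{2^iT}(\Delta)\le C\Psi_T(\Delta)$ by \eqref{scale}.

Since $p,k\ge3$, the monotonicity and homogeneity of $\omega$ give
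\begin{equation}\label{sixth}
m\Psi_m(\Delta)\le(m/n)^{1/6}\,n\Psi_n(\Delta)\qquad(1\le m\le n).
\end{equation}
Start from $z=0\in\RR^n$. As long as $m\ge128$ entries lie in $(-1,1)$, apply Lemma~\ref{color} to those entries, with $\alpha_i=1$ and their current values as $z^0$. Each application at least halves $m$. By \eqref{sixth}, the final vector satisfies
\[
\sum_iz_i=\sum_iz_ir(y_i)=0,\qquad\Big|\sum_iz_ib_v(y_i)\Big|\le Cn\Psi_n(\Delta).
\]
The numbers $\theta_i=(1+z_i)/2$ sum to $n/2$. Fewer than $128$ of them are fractional, and these sum to an integer $l$. Round the $l$ of them with the smallest $r(y_i)$ to $1$, and the others to $0$. This preserves $\sum_i\theta_i$ and does not increase $\sum_i\theta_ir(y_i)$. It changes $\sum_i\theta_ib_v(y_i)$ by at most $128$ times the oscillation of $b_v$.

The diameter of $\M$ is at most $8$, and $|b_v|\le2K$ by comparison with the constant discriminator. So the oscillation is at most $\min\{2\Delta,8K',4K\}\le C\Psi_1(\Delta)\le Cn\Psi_n(\Delta)$, by \eqref{j} and \eqref{sixth}. The points with $\theta_i=1$ form the required half.

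\emph{Case 2: (A$'$) holds with $\tau_T\le c\epsilon$.} We follow Dudley's argument \cite{dudley}. Let $\nu$ be the empirical measure of $T$ independent samples from $\mu$. Let $N$ be the least integer with $T2^{-Nk}\le1$. For $0\le j\le N$, take a net $\M_j$ with at most $\max\{1,T2^{-jk}\}$ points and radius $4\cdot2^jT^{-1/k}$. Let $\pi_0(y)\in\M_0$ be nearest to $y$, and let $\pi_{j+1}(y)\in\M_{j+1}$ be nearest to $\pi_j(y)$, with ties broken by a fixed order.

Then $|b_v-b_v\circ\pi_0|\le4\tau_T$, and $b_v\circ\pi_N$ is constant. For $j<N$, the difference $b_v\circ\pi_j-b_v\circ\pi_{j+1}$ is a function of $\pi_j$ bounded by $8\cdot2^j\tau_T$. By the Cauchy--Schwarz inequality, the expected $\ell_1$ distance between the laws of $\pi_j$ under $\nu$ and $\mu$ is at most $\sqrt{|\M_j|/T}\le2^{-3j/2}$. Since $\E\,\nu r=\mu r$,
\[
\E\sup_v(\nu-\mu)(b_v+r)\le8\tau_T+8\tau_T\sum_{j\ge0}2^{-j/2}\le\epsilon/2
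\]
for small $c$. Some sample attains this bound.

\emph{Case 3: (B$'$) holds.} Let $\nu$ be the empirical measure of $T$ independent samples from $P$, and write $\sigma=\sigma(\eta)$. Fix $w\in\V$ and put $t=(\eta+\Gamma_w)/4$. By \eqref{offset} and \eqref{sigma}, $Pb_w^2\le4t\sigma^2/\eta$ and $\Delta\le2\sigma^2/\eta$. Bernstein's inequality gives
\[
\Pr\big[(\nu-P)b_w>t\big]\le\exp\Big(-\frac{Tt^2}{2Pb_w^2+4\Delta t/3}\Big)\le\exp\Big(-\frac{T\eta^2}{44\sigma^2}\Big).
\]
Take a union bound over a net of $\V$ with radius $\eta/(8K)$ and at most $(1+16K/\eta)^p$ points. For large $C$, some sample has $Pa_w+\nu b_w\le\eta/4$ on the whole net. This quantity is $2K$-Lipschitz in $w$, so it is at most $\eta/2$ on $\V$. Lemma~\ref{reduce}(a) applies.
\end{proof}

\section{Proof of Corollary \ref{rates}}
\begin{proof}
In the slow regime, either $\eta\le0$ or $\sigma(\eta)=\Delta$. Theorems~\ref{upper} and~\ref{lower} then compare $\Phi_T(\Delta)$ with constant multiples of $\epsilon$. In the fast regime, $\eta\asymp\epsilon$ and $\sigma=\sigma(\eta)\asymp\sqrt\epsilon$, and the quantity compared is
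\begin{equation}\label{split}
\Phi_T(\sigma)=\min\big\{\Phi_T(\Delta),\ \sqrt{p/T}\,\omega(\sigma,\rho_T)\big\}.
\end{equation}
Both $\Psi_T(s)$ and $\sqrt{p/T}\,\omega(s,\rho_T)$ decay at least as fast as $T^{-1/2}$. For these functions, changing the target by a constant factor changes the crossing value of $T$ by at most a constant factor.

(i) For large $T$ we have $\Phi_T(\Delta)=\Psi_T(\Delta)$. This has order $T^{-1/2-1/p}$ if $p\le k$, and order $T^{-1/2-1/k}\sqrt{\log T}$ if $k<p$. The slow rates follow. The second term of \eqref{split} has order $\epsilon$ when $T\epsilon\asymp\log(1+T^{-2/p}/\epsilon)$. The solution has order $\epsilon^{-2/3}$ for $p=1$, $\epsilon^{-1}$ for $p=2$, and $\epsilon^{-1}\log(1/\epsilon)$ for $p\ge3$. Taking the minimum with the slow rate gives the fast rates.

(ii) The function $\Phi_T(s)$ is nondecreasing in $L'$, and equals $\sqrt{p/T}\,\omega(s,\rho_T)$ for large $L'$. In the slow regime, write $T=px/\epsilon^2$ and $A=L^2\epsilon^{4/p}$. Since $p^{1/p}\asymp1$, the crossing condition is $x\asymp\log(1+Ax^{-2/p})$. It is satisfied by $x=\log(1+A^{p/(p+2)})$: both sides have order $A^{p/(p+2)}$ if $A\le1$, and order $\log(1+A)$ if $A\ge1$.

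In the fast regime, the condition is $T\epsilon\asymp p\log(1+L^2T^{-2/p}/\epsilon)$. For $p\ge3$ it is satisfied by $T=p\log(L/\epsilon)/\epsilon$, because $L^2T^{-2/p}/\epsilon$ then lies between $c(L/\epsilon)^{1/4}$ and $(L/\epsilon)^2$.

For $p,k\ge3$, condition (A$'$) gives the slow rates and condition (B$'$) gives the fast rates with uniform mixtures.
\end{proof}

\end{document}
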